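# Minimax Rates in Information Divergence for Modified Histograms in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berlinet and Rouvière constructed multivariate modified histograms from a product reference density and proved them consistent in information divergence. We give a finite sample bound which contains their consistency theorem and holds for any reference density dominating the density $f$ to be estimated. We then consider classes defined by directional moduli of smoothness of order $r$ of $\sqrt f$, by the tails of $f$ and by the size of its peaks. These are prescribed freely, subject to continuity, monotonicity and normalization conditions, and the densities may vanish or be unbounded. Beyond an explicit sample size, the minimax risk of each class equals one explicit integral, up to factors depending only on $r$ and the dimension. It is attained by a modified histogram whose reference density is refitted in each cell. Finally, an affine equivariant average of such histograms, with $r$ as its only parameter, attains this risk on all these classes and all their affine images at once.

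## 1 Introduction

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^d$ with law $\mu$ and unknown density $f$. The error of an estimate $f_n$ is measured by the information divergence

$$D(f,f_n)=\int f\log\frac f{f_n},$$

which is infinite unless $f\ll f_n$. A single empty cell can thus give the ordinary histogram an infinite error. The modified histogram of Barron (1988) and Barron, Györfi and van der Meulen (1992) avoids this. It is built from

- a reference density $g$, with law $\nu$;
- a partition of $\mathbb R^d$ into $m$ cells $A$ with $\nu(A)=h=1/m$;
- the numbers $n_A$ of observations in the cells,

and is given by

$$f_n(x)=\frac{n_A+1}{nh+1}\,g(x),\qquad x\in A.\tag{1.1}$$

Berlinet and Rouvière (2005) take for $g$ a product of univariate densities and cut the $j$-th axis into $m_j$ intervals at the quantiles of the $j$-th factor. Their Theorem 2.1 states that $D(f,f_n)\to0$ almost surely and in expectation when

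$$D(f,g)<\infty,\qquad \min_j m_j\to\infty,\qquad m/n\to0.\tag{1.2}$$

They also obtain an affine equivariant partition from the data-driven coordinate system of Chaudhuri and Sengupta (1993). Consistency persists (their Corollary 2.1), with the expectation taken conditionally on the observations that fix the coordinates. No rate is given, and the unconditional risk can be infinite for every $n$ (Remark 4.1 below).

Sharp rates in information divergence have mostly been obtained for densities bounded away from zero and infinity (Barron and Sheu (1991), Yang and Barron (1999)). Yang (2000) gave adaptive estimates on the cube which are also consistent whenever the entropy is finite. For densities that may vanish, the general bounds of Yang and Barron (1999) and Bilodeau, Foster and Roy (2023) match only up to logarithmic factors. Compton et al. (2026) removed these factors for mixtures of finitely many known densities, by a method which extends to certain convex classes. Adaptation to unknown directions of smoothness was obtained in $L_2$, with a logarithmic loss, by Ammous, Dedecker and Duval (2023).

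The aim of this paper is to replace consistency by optimal rates, without positivity, boundedness or compact support. Suppose that, for each $u\in(0,1]$, all but a mass of order $u$ of $f$ lies in a box of volume $V(u)$, stays below the height $H(u)$, and is resolved by a grid of $N(u)$ cells. Under the conditions of Definition 3.1, and for $n\ge N(1)$, we prove that the minimax risk is of exact order

$$\rho_n=\int_0^1\log\Big(1+\frac1u\min\Big\{\frac{N(u)}n,\;H(u)V(u)\Big\}\Big)\,du.\tag{1.3}$$

We know of no earlier formula of this kind.

In Section 2 we construct modified histograms for any reference density and bound their error. Section 3 proves that (1.3) is the minimax risk. In Section 4 this risk is attained without knowledge of the class or of the coordinate system. Section 5 gives examples.

An integer $r\ge1$ is fixed throughout. The letters $c$ and $C$ denote positive constants depending only on $d$ and $r$, whose values may change from line to line.

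## 2 Construction of the estimator

### 2.1 Modified histograms of order $r$

Let $g$ be any density on $\mathbb R^d$. Let $G_j(x)$ be the conditional distribution function under $\nu$ of the $j$-th coordinate given the preceding ones, evaluated at $x$. The map $G=(G_1,\dots,G_d)$ of Rosenblatt (1952) sends $\nu$ to the uniform law on $[0,1]^d$, and the conditional quantile functions invert it $\nu$-almost everywhere. Hence every $f\ll g$ can be written

$$f=(\varphi\circ G)\,g\tag{2.1}$$

with $\varphi$ a density on $[0,1]^d$, and this correspondence preserves divergences.

Put $K=r^d$. Let $\psi=(\psi_1,\dots,\psi_K)^t$ list the orthonormal products of Legendre polynomials on $[0,1]^d$ of degree less than $r$ in each variable. Then $\psi_1=1$ and $1\le|\psi|^2\le K^2$. Let $\mathcal S$ be the set of symmetric nonnegative definite $K\times K$ matrices of trace one. For $S\in\mathcal S$, the function $p_S=\psi^tS\psi$ is a density on the cube, bounded by $K^2$. The estimate is built as follows.

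- Cut the $j$-th side of the cube into $m_j$ equal intervals, and put $m=m_1\cdots m_d$. The cells are the sets $A=G^{-1}(I)$, where $I$ is a rectangle of this grid. Thus $\nu(A)=h$.
- Let $U_A$ be $G$ followed by the coordinatewise increasing affine map of $I$ onto the cube.
- Let $\hat S_A$ be the unique maximizer over $\mathcal S$ of the strictly concave function
$$\sum_{i:X_i\in A}\log p_S(U_A(X_i))+3\log\det S.\tag{2.2}$$
It is positive definite.
- The *modified histogram of order $r$* is
$$f_n(x)=\frac{n_A+1}{nh+1}\;p_{\hat S_A}(U_A(x))\,g(x),\qquad x\in A.\tag{2.3}$$

This is (1.1) with a refitted reference density, which still gives mass $h$ to each cell. For $r=1$ nothing is refitted. If moreover $g$ is a product, (2.3) is the regular modified histogram of Berlinet and Rouvière.

The penalty in (2.2) is the hedging function of Blume-Kohout (2010). We analyse it by leave-one-out stability, in the spirit of Koren and Levy (2015) and Mourtada and Gaïffas (2022).

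**Lemma 2.1** *Let $Y_1,\dots,Y_k$, $k\ge0$, be independent with any density $p$ on the cube, and let $\hat S$ maximize $\sum_i\log p_S(Y_i)+3\log\det S$ over $\mathcal S$. Then*

$$\mathbf E D(p,p_{\hat S})\le\inf_{S\in\mathcal S}D(p,p_S)+\frac{7K^2}{k+1}.$$

**Proof.** Add an independent observation $Y_{k+1}$. Let $S_0$ be the maximizer for all $k+1$ points, and $S_i$ the maximizer when $Y_i$ is left out. For a symmetric matrix $\Delta$ put $a_l(\Delta)=\psi(Y_l)^t\Delta\psi(Y_l)/p_{S_0}(Y_l)$. Stationarity at $S_0$ gives

$$\sum_la_l(\Delta)+3\operatorname{tr}(S_0^{-1}\Delta)=0\qquad\text{if }\operatorname{tr}\Delta=0.\tag{2.4}$$

Taking $\Delta=S-S_0$ and using $\log z\le z-1$, we get $\sum_l\log(p_S/p_{S_0})(Y_l)\le3K$ for every $S\in\mathcal S$.

Now fix $i$ and take $\Delta=S_i-S_0$. Let $b_1,\dots,b_K>-1$ be the eigenvalues of $S_0^{-1/2}\Delta S_0^{-1/2}$, and put $\beta=\max_s|b_s|$. Each $a_l=a_l(\Delta)$ is a Rayleigh quotient of this matrix, so $-1<a_l$ and $|a_l|\le\beta$. Stationarity at $S_i$ reads

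$$\sum_{l\ne i}\frac{a_l}{1+a_l}+3\sum_s\frac{b_s}{1+b_s}=0.$$

Subtracting this from (2.4) gives

$$\sum_{l\ne i}\frac{a_l^2}{1+a_l}+3\sum_s\frac{b_s^2}{1+b_s}=-a_i.$$

Hence $3\beta^2/(1+\beta)\le\beta$, that is, $\beta\le1/2$. The same identity then yields $\sum_la_l^2\le2|a_i|$.

The vector $(a_l)$ lies in the range of the linear map $\Delta\mapsto(a_l(\Delta))_l$. This range does not depend on $i$ and has dimension at most $K^2$. If $\Pi$ is the orthogonal projection onto it, then $a_i^2\le\Pi_{ii}\sum_la_l^2\le2\Pi_{ii}|a_i|$. Therefore

$$\log(p_{S_0}/p_{S_i})(Y_i)=-\log(1+a_i)\le2|a_i|\le4\Pi_{ii}.$$

Since $\operatorname{tr}\Pi\le K^2$, summation over $i$ gives

$$\sum_i\log\frac{p}{p_{S_i}}(Y_i)\le\sum_i\log\frac p{p_S}(Y_i)+7K^2.$$

All terms have integrable negative parts, and each term on the left has expectation $\mathbf ED(p,p_{\hat S})$. ■

Let $\mathcal Q$ be the set of densities equal to $m\,w_A\,p_{S_A}(U_A)\,g$ on each cell $A$, where $(w_A)$ is a probability vector and $S_A\in\mathcal S$. This set is convex and contains $g$. Its elements are at most $K^2mg$.

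**Lemma 2.2** *For every $f\ll g$, the estimate (2.3) satisfies*

$$\mathbf ED(f,f_n)\le\inf_{q\in\mathcal Q}D(f,q)+\frac{8K^2m}{n+1}.$$

**Proof.** Let $p_A$ be the density of $U_A(X_1)$ given $X_1\in A$. Summing over the cells with $\mu(A)>0$, we have

$$D(f,f_n)=\sum_A\mu(A)\log\frac{\mu(A)(n+m)}{n_A+1}+\sum_A\mu(A)D(p_A,p_{\hat S_A}).\tag{2.5}$$

As in Barron, Györfi and van der Meulen (1992), we use $\mathbf E(n_A+1)^{-1}\le((n+1)\mu(A))^{-1}$. By Jensen's inequality, the first sum has expectation at most $m/(n+1)$. By Lemma 2.1, applied conditionally on $n_A$, the second has expectation at most

$$\sum_A\mu(A)\inf_SD(p_A,p_S)+\frac{7K^2m}{n+1}.$$

The last sum equals $\inf_{\mathcal Q}D(f,q)$. ■

### 2.2 A bound for every reference density

It remains to approximate $f$. The next lemma is a variant of the classical comparisons between information divergence and Hellinger distance (see Wong and Shen (1995)).

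**Lemma 2.3** *Let $q$ be a density, $0<\varepsilon\le1$, $\kappa\ge1$, and let $\tau:(0,\varepsilon]\to[2,\infty)$ be measurable. Suppose that $\|\sqrt f-\sqrt q\|_2^2\le\kappa\varepsilon$ and that $\mu\{f>\tau(u)q\}\le\kappa u$ for $0<u\le\varepsilon$. Then*

$$D(f,q)\le9\kappa\int_0^\varepsilon\log\tau(u)\,du.$$

**Proof.** Put $W=\log^+(f/4q)$. The inequality $z\log z-z+1\le3(\sqrt z-1)^2+z\log^+(z/4)$ gives $D(f,q)\le3\kappa\varepsilon+\int fW$.

On $\{f>4q\}$ we have $f\le4(\sqrt f-\sqrt q)^2$. So, for $t>0$, the number $p(t)=\mu\{W>t\}$ is at most $4\kappa\varepsilon$. If $u<p(t)/4\kappa$, then $\log\tau(u)>t$, since otherwise $p(t)\le\kappa u<p(t)$. Hence $p(t)$ is at most $4\kappa$ times the length of $\{u\le\varepsilon:\log\tau(u)>t\}$. Integrate over $t$ and use $\tau\ge2$. ■

Let $\varphi$ be a density on $[0,1]^d$ or on $\mathbb R^d$, and let $\Delta_v^r$ be the $r$-th difference with step $v$. Define

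$$\omega_j(\varphi,t)=\sup_{0<s\le t}\int\big|\Delta^r_{se_j}\sqrt\varphi\,\big|^2,$$

where the integral runs over the $x$ for which $x$ and $x+rse_j$ are in the domain. This *squared* modulus tends to zero with $t$.

For a bounded rectangle $I$, let $P_I$ be the $L_2(I)$ projection of $\sqrt\varphi$ onto the polynomials of degree less than $r$ in each variable. Put

$$\mathcal E_I=\int_I(\sqrt\varphi-P_I)^2,\qquad q_I=P_I^2+\mathcal E_I/|I|.$$

Piecewise polynomial approximation of $\sqrt\varphi$ is standard for Hellinger loss (Barron, Birgé and Massart (1999)). The added constant makes $q_I$ dominate the approximations at all finer scales. This permits a comparison of scales similar to that in the embedding theorems of Ul'yanov (1968).

**Lemma 2.4**

*(i) We have $\int_Iq_I=\int_I\varphi$ and $\int_I(\sqrt\varphi-\sqrt{q_I})^2\le2\mathcal E_I$. On any rectangle $I'\subset I$,*

$$P_{I'}^2\le\frac{K^2}{|I'|}\int_{I'}\varphi\qquad\text{and}\qquad P_{I'}^2\le2K^2\frac{|I|}{|I'|}\,q_I.$$

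*(ii) Cut the $j$-th axis of the domain into intervals with lengths in $[t_j/2,t_j]$, and let $P=P_I$ on each rectangle $I$ of the resulting grid. Then*

$$\int_{\{\varphi>4P^2\}}\varphi\le4\sum_I\mathcal E_I\le C\sum_j\omega_j(\varphi,t_j).$$

**Proof.** (i) The equality is Pythagoras' theorem. Since $\sqrt{q_I}\ge P_I$, we have $\int_I\sqrt{\varphi q_I}\ge\int_IP_I^2$, which gives the first inequality.

As $|\psi|^2\le K^2$, the square of the projection on $I'$ of any function $\phi$ is at most $K^2|I'|^{-1}\int_{I'}\phi^2$. Taking $\phi=\sqrt\varphi$ gives the second inequality. Taking $\phi=\sqrt\varphi-P_I$ gives $(P_{I'}-P_I)^2\le K^2\mathcal E_I/|I'|$, and the third follows.

(ii) Where $\varphi>4P^2$, we have $\varphi\le4(\sqrt\varphi-P)^2$. For the other inequality we use Whitney's theorem with the averaged modulus (DeVore and Lorentz (1993), Chapter 6, Sections 4 and 5). It states that, on an interval $J$,

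$$\min_{\deg Q<r}\int_J(\phi-Q)^2\le\frac C{|J|}\int_0^{|J|}\int_{\{x:\,x,\,x+rs\in J\}}|\Delta_s^r\phi(x)|^2\,dx\,ds.$$

Let $\Pi_j$ be the piecewise polynomial projection in the $j$-th variable. Summing over the intervals and integrating over the other variables gives $\|\sqrt\varphi-\Pi_j\sqrt\varphi\|_2^2\le C\omega_j(\varphi,t_j)$. The $\Pi_j$ are commuting orthogonal projections and $P=\Pi_1\cdots\Pi_d\sqrt\varphi$. Hence $\sum_I\mathcal E_I\le\sum_j\|\sqrt\varphi-\Pi_j\sqrt\varphi\|_2^2$. ■

With $\varphi$ as in (2.1), put $\Omega(t)=\max_j\omega_j(\varphi,t/m_j)$ and, for $0<u\le1$,

$$\sigma(u)=\min\{k\in\{1,2,\dots\}:\Omega(1/k)\le u\},\qquad H_f(u)=\min\{t\ge1:\mu\{f>tg\}\le u\}.$$

**Theorem 2.1** *Let $g$ be any density and let $f\ll g$. Choose $\varepsilon\in(0,1]$ with $\varepsilon\ge\min\{1,\Omega(1)\}$, and put*

$$B=\int_0^\varepsilon\log\Big(1+\min\Big\{\sigma(u),\frac{H_f(u)}\varepsilon\Big\}\Big)\,du.$$

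*(i) For all $n$ and $m_1,\dots,m_d$, we have $\mathbf ED(f,f_n)\le C(B+m/n)$.*

*(ii) If $r=1$ and the $m_j$ and $\varepsilon$ are deterministic functions of $n$, then almost surely, for all large $n$,*

$$D(f,f_n)\le C\Big(B+\frac{m+\log n\,\log\log n}n\Big).$$

*(iii) If $D(f,g)<\infty$ and $\min_jm_j\to\infty$, then $\varepsilon$ can be chosen so that $B\to0$.*

In particular, the consistency theorem of Berlinet and Rouvière holds under (1.2) for every reference density.

**Proof.** By (2.1) we may work on the cube, with $g=1$ and $f=\varphi$. Let $q^0=q_I$ on each cell $I$, and put $q=(1-\varepsilon/2)q^0+\varepsilon/2$. Both belong to $\mathcal Q$. The squared Hellinger distance is convex and at most 2, so Lemma 2.4 gives $\|\sqrt f-\sqrt q\|_2^2\le C\varepsilon$.

Fix $u\le\varepsilon$ and cut every side of every cell into $\sigma(u)$ equal parts. Lemma 2.4 gives $\mu\{f>8K^2\sigma(u)^dq^0\}\le Cu$. Since $q\ge q^0/2$ and $q\ge\varepsilon/2$, Lemma 2.3 applies with $\tau=\min\{16K^2\sigma^d,2H_f/\varepsilon\}$. Thus

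$$\inf_{q\in\mathcal Q}D(f,q)\le CB,\tag{2.6}$$

and (i) follows from Lemma 2.2.

For $r=1$, the second sum in (2.5) equals the left side of (2.6). The first sum is the error of the add-one estimate of a law on $m$ points, and vanishes if $m=1$. By Theorem 1 of Mourtada (2025), if $n\ge12$, $m\ge2$ and $e^{-n/6}<\delta<e^{-2}$, this error exceeds

$$110000\,\frac{m+\log(1/\delta)\log\log(1/\delta)}n$$

with probability at most $4\delta$. Take $\delta=n^{-2}$ and apply the Borel–Cantelli lemma to get (ii).

For (iii), note that $\int_0^1\log H_f=\int f\log^+(f/g)<\infty$. With $\varepsilon=\min\{1,\Omega(1)+1/n\}\to0$, we get $B\le\int_0^\varepsilon\log(2H_f/\varepsilon)\to0$. ■

## 3 Influence of smoothness, tails and peaks

Fix a smooth function $\chi\ge0$ with compact support in $(0,1)^d$ and $\|\chi\|_2=1$. Put

$$L=\max\big\{8,\ \|\chi\|_\infty^2,\ 2\max_j\|\partial_j^r\chi\|_2\big\}.$$

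**Definition 3.1** *A profile $\pi$ consists of continuous functions $\ell_j,R_j:(0,1]\to(0,\infty)$, $j=1,\dots,d$, and of a function $H:(0,1]\to(0,\infty]$. With*

$$V=\prod_jR_j,\qquad N=\prod_j\frac{R_j}{\ell_j},$$

*we require that $u^{-1/(2r)}\ell_j(u)$ be nondecreasing, that $R_j$ and $H$ be nonincreasing, and that $R_j(1)\ge L\ell_j(1)$ and $H(1)V(1)\ge L$. The class $\mathcal F(\pi)$ consists of the densities $f$ on $\mathbb R^d$ such that, for all $j$ and all $u\in(0,1]$,*

$$\omega_j(f,\ell_j(u))\le u,\qquad\mu\{|x_j|>R_j(u)\}\le u,\qquad\mu\{f>H(u)\}\le u.$$

The choice $H=\infty$ removes the last constraint.

**Remark 3.1** Every density belongs to some $\mathcal F(\pi)$. Take $\ell_j(u)=u^{1/(2r)}t_j(u)$, where $t_j$ is positive, continuous and nondecreasing with $\omega_j(f,t_j(u))\le u$. Let $Q_j$ and $Q_0$ be the upper quantile functions of $|x_j|$ and $f(x)$ under $\mu$. For a large constant $c_0$, take $R_j(u)=c_0+2\int_{1/2}^1Q_j(tu)\,dt$ and $H=c_0+Q_0$. If

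$$\int f\log^+f<\infty\qquad\text{and}\qquad\int f(x)\log(1+|x|)\,dx<\infty,\tag{3.1}$$

then $\log(HV)$ is integrable, and the integral $\rho_n$ of (1.3) tends to zero by dominated convergence.

For $n\ge N(1)$, let $\varepsilon\in(0,1]$ be the unique solution of $N(\varepsilon)=n\varepsilon$. For $u\le\varepsilon$ put

$$\Lambda(u)=\min\Big\{\frac{N(u)}{N(\varepsilon)},\frac{H(u)V(u)}\varepsilon\Big\}.$$

This function is nonincreasing and $\Lambda(\varepsilon)=1$. We have

$$\int_0^\varepsilon\log(1+\Lambda)\le\rho_n\le C\int_0^\varepsilon\log(1+\Lambda),\qquad\rho_n\ge\varepsilon\log2\ge c\,n^{-2r/(2r+d)}.\tag{3.2}$$

Indeed, on $(0,\varepsilon]$ the integrand of (1.3) lies between $\log(1+\Lambda)$ and $\log(1+\Lambda)+\log(\varepsilon/u)$. Since $u^{d/(2r)}N(u)$ is nonincreasing, the integral over $(\varepsilon,1]$ is at most $\int_\varepsilon^1N(u)\,du/(nu)\le2r\varepsilon/d$. For the same reason, $n\varepsilon=N(\varepsilon)\ge\varepsilon^{-d/(2r)}$.

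As univariate reference density we use $\gamma(t)=\frac14\min\{1,t^{-2}\}$.

**Theorem 3.1** *For every profile $\pi$ and every $n\ge N(1)$,*

$$c\rho_n\le\inf_{\hat f}\sup_{f\in\mathcal F(\pi)}\mathbf ED(f,\hat f)\le C\rho_n,$$

*where the infimum runs over all density estimates based on $n$ observations. The upper bound is attained by the modified histogram of order $r$ with*

$$a_j=\Big\lceil\frac{2R_j(\varepsilon)}{\ell_j(\varepsilon)}\Big\rceil,\qquad m_j=4a_j,\qquad g(x)=\prod_j\frac1{a_j\ell_j(\varepsilon)}\,\gamma\Big(\frac{x_j}{a_j\ell_j(\varepsilon)}\Big).$$

Rescaling the axes changes neither $N$ nor $HV$. So we assume from now on that $\ell_j(\varepsilon)=1$ for all $j$. Then

$$8\le R_j(\varepsilon)\le n,\qquad a_j\le3n,\qquad m\le12^dV(\varepsilon)=12^dn\varepsilon.$$

We have $mg\le1$, with equality on the box $\mathcal B=\prod_j[-a_j,a_j]$. The cells inside $\mathcal B$ are unit cubes, on which $U_A$ is a translation. All cells have sides of length at least one.

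The next lemma allows a small error in the coordinates, which will be needed in Section 4.

**Lemma 3.1** *Let $f\in\mathcal F(\pi)$ and $T(x)=Mx+v$. Suppose that the entries of $M-\mathrm{Id}$ are at most $1/(2dn)$, and those of $v$ at most 1, in absolute value. Then the density $f'$ of $T(X_1)$ satisfies $\inf_{q\in\mathcal Q}D(f',q)\le C\rho_n$.*

**Proof.** Let $\mu'$ be the law of $T(X_1)$. For $u\le\varepsilon$ put $s=\prod_j\ell_j(u)^{-1}$ and $\lambda=V(u)/V(\varepsilon)$. Both are at least 1, and both equal 1 at $u=\varepsilon$. Moreover

$$s\lambda=N(u)/N(\varepsilon),\qquad1/s\le\ell_j(u),\qquad R_j(u)\le\lambda R_j(\varepsilon).$$

We first check that

$$\mu'((\lambda\mathcal B)^c)\le du,\qquad\mu'\{f'>2^dH(u)\}\le u,\qquad\omega_j(f',1/s)\le Cu.\tag{3.3}$$

If $|x_i|\le\lambda R_i(\varepsilon)$ for all $i$, then $|T(x)_j|\le\lambda R_j(\varepsilon)+\lambda/2+1\le\lambda a_j$. This gives the first bound. The second follows from $\|M-\mathrm{Id}\|\le1/2$, which implies $|\det M|\ge2^{-d}$.

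For the third, a difference of $\sqrt{f'}$ with step $y$ has the same norm as the difference of $\sqrt f$ with step $M^{-1}y$, and $\|M^{-1}\|\le2$. For $|z|\le2t$ and $\xi\in\mathbb R^d$,

$$|e^{iz\cdot\xi}-1|^{2r}\le C\sum_j\min\{1,t|\xi_j|\}^{2r}\le\frac Ct\sum_j\int_0^t|e^{iw\xi_j}-1|^{2r}\,dw.$$

By Plancherel's theorem, $\|\Delta_z^r\sqrt f\|_2^2\le C\sum_j\omega_j(f,t)$. Taking $t=1/s$ completes the proof of (3.3).

We now use Lemma 2.4 with $\varphi=f'$. Let $q^0=q_I$ on each unit cube $I$ of $\mathcal B$, and $q^0=m\mu'(A)g$ on every other cell $A$. Then $q^0$ and $q=(1-\varepsilon/2)q^0+\varepsilon g/2$ belong to $\mathcal Q$. Lemma 2.4 and (3.3) at $u=\varepsilon$ give

$$\|\sqrt{f'}-\sqrt q\|_2^2\le2\sum_{I\subset\mathcal B}\mathcal E_I+2\mu'(\mathcal B^c)+\varepsilon\le C\varepsilon.$$

Fix $u\le\varepsilon$. Cut the sides of all cells, bounded or not, into intervals with lengths in $[1/(2s),1/s]$. Let $P$ be the piecewise projection on this finer grid. By Lemma 2.4(ii), $\mu'\{f'>4P^2\}\le Cu$. By Lemma 2.4(i), $P^2\le Cs^dq^0$ on $\mathcal B$, and $P^2\le Cs^d\mu'(A)$ on every other cell $A$. Since $mg\ge\lambda^{-2d}$ on $\lambda\mathcal B$, we obtain $P^2\le C(s\lambda)^{2d}q$ on $\lambda\mathcal B$. Therefore

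$$\mu'\big\{f'>C\,(N(u)/N(\varepsilon))^{2d}\,q\big\}\le Cu.$$

On $\lambda\mathcal B$ we also have $q\ge\varepsilon g/2\ge c\varepsilon\lambda^{-2d}/V(\varepsilon)$. As $H(u)V(\varepsilon)/\varepsilon\ge1$, the first two bounds of (3.3) give

$$\mu'\big\{f'>C\,(H(u)V(u)/\varepsilon)^{2d}\,q\big\}\le Cu.$$

Lemma 2.3 applies with $\tau=C\Lambda^{2d}$, and (3.2) concludes the proof. ■

**Proof of Theorem 3.1.** The upper bound follows from Lemma 2.2, from Lemma 3.1 with $T$ the identity, and from $m/n\le12^d\varepsilon\le C\rho_n$.

For the lower bound we hide small masses in cells that the sample is likely to miss. This device is familiar for discrete laws (see Mourtada (2025)); here it is used at infinitely many scales together. By a *bump* of mass $w$ on a box we mean $\chi^2$ carried affinely to that box and scaled to have integral $w$. Let $\delta>0$ be a small constant depending on $d$ and $r$.

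*The layers.* For $k\ge0$ put $u_k=16^{-rk}\varepsilon$, so that $R_j(u_k)/\ell_j(u_k)\ge4^kL$. On the $j$-th positive half-axis, place consecutive intervals of lengths $2^{-k-1}R_j(u_k)$, $k\ge0$, starting from zero. Let $B_k$ be the product of the $k$-th intervals. These boxes are disjoint, and

$$B_k\subset\prod_j[0,R_j(u_k)],\qquad|B_k|=2^{-d(k+1)}V(u_k).$$

Cut the $j$-th side of $B_k$ into $\lfloor2^{-2k-1}R_j(u_k)/\ell_j(u_k)\rfloor$ equal parts. This gives $J_k\ge4^{-d(k+1)}N(u_k)$ small boxes, whose $j$-th sides have length at least $2^k\ell_j(u_k)$. Put

$$b_k=\max\big\{1,\lfloor2\cdot4^{-dk}\Lambda(u_k)\rfloor\big\}.$$

Then $b_0=2$ and $b_k\ge4^{-dk}\Lambda(u_k)$. We use only the layers with $b_k\ge2$. For these,

$$b_k\le2\cdot4^dJ_k/N(\varepsilon)\le J_k,$$

because $N(\varepsilon)\ge8^d$.

In such a layer, form $\lfloor J_k/b_k\rfloor$ disjoint groups of $b_k$ small boxes. Independently in each group, choose one box uniformly at random and place on it a bump of mass

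$$w_k=\frac{\delta u_k}{\lfloor J_k/b_k\rfloor}\le\frac{2\delta u_kb_k}{J_k}.$$

Put all the remaining mass in one base bump on $\prod_j(-R_j(1),0)$. This defines a random density $f$. If $\delta$ is small enough, then $nw_k\le4^{d+1}\delta\le1/2$. Using $\Lambda\le HV/\varepsilon$, the height of layer $k$ is at most

$$Lw_kJ_k/|B_k|\le2^{d+2}L\delta H(u_k)\le H(u_k).$$

*The density belongs to $\mathcal F(\pi)$.* The base bump has height at most $L/V(1)\le H(1)$. So only the layers with $u_k<u$ can meet $\{|x_j|>R_j(u)\}$ or $\{f>H(u)\}$. Their total mass is at most $2\delta u\le u$.

All bumps have disjoint supports, so $\sqrt f$ is the sum of the square roots of the base bump and of the layers. We bound their $r$-th differences in $L_2$, for a step at most $\ell_j(u)$ in direction $j$. We use $\|\Delta^r_{te_j}\phi\|_2\le\min\{2^r\|\phi\|_2,\,t^r\|\partial_j^r\phi\|_2\}$.

- The base bump contributes at most $\frac L2(\ell_j(u)/R_j(1))^r\le\sqrt u/2$.
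- A layer with $u_k\ge u$ contributes at most $L\sqrt{\delta u_k}\,\big(\ell_j(u)/(2^k\ell_j(u_k))\big)^r\le L2^{-rk}\sqrt{\delta u}$.
- The layers with $u_k<u$ together contribute at most $2^r\sum_{u_k<u}\sqrt{\delta u_k}\le2^{r+1}\sqrt{\delta u}$.

For small $\delta$ the total is at most $\sqrt u$, as required.

*The Bayes risk.* Write $D(f,\hat f)=\int(f\log(f/\hat f)-f+\hat f)$, where the integrand is nonnegative. Consider one group of layer $k$. Let $z_1,\dots,z_{b_k}$ be the masses that $\hat f$ gives to its boxes, and $z$ their sum. If box $i$ was chosen, the integral over the group is at least $w_k\log(w_k/z_i)-w_k+z$.

The group contains no observation with probability $(1-w_k)^n\ge1/2$. On this event, $i$ is uniform given the sample. By concavity of the logarithm, the conditional mean of the integral is then at least

$$w_k\log(w_kb_k/z)-w_k+z\ge w_k\log b_k.$$

Summing over groups and layers, the Bayes risk is at least $\frac\delta2\sum_ku_k\log b_k$. Finally,

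$$\int_0^\varepsilon\log(1+\Lambda)\le\sum_{k\ge1}u_{k-1}\log(2\cdot4^{dk}b_k)\le16^r\sum_{k\ge1}u_k\log b_k+C\varepsilon.$$

Since $\varepsilon\log2=u_0\log b_0$, the lower bound follows from (3.2). ■

**Corollary 3.1** *The minimax risk on $\mathcal F(\pi)$ tends to zero if $\int_0^1\log\min\{N,HV\}<\infty$. Otherwise it is infinite for every $n\ge N(1)$.*

**Proof.** In the first case, apply dominated convergence to (1.3). In the second, use $\min\{N/n,HV\}\ge\min\{N,HV\}/n$. ■

## 4 Selection of the coordinate system

Berlinet and Rouvière select a coordinate system by cross-validation. We average instead, using the progressive mixture rule of Barron (1987), Yang (2000) and Catoni (2004). Let $n\ge4(d+1)$ and $n_1=\lfloor n/2\rfloor$. To compute an estimate *in the coordinates $T$* means to compute it from the $T(X_i)$ and carry it back by $T^{-1}$.

- Let $Z$ be the matrix with columns $X_2-X_1,\dots,X_{d+1}-X_1$, which is almost surely invertible. Put
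$$Y(x)=Z^{-1}(x-X_1),\qquad g_0(x)=|\det Z|^{-1}\prod_j\gamma(Y_j(x)).$$
- Take all invertible matrices $M$ and all vectors $v$ with entries in $n^{-18d}\mathbb Z\cap[-n^7,n^7]$, and all $a\in\{1,\dots,3n\}^d$. For each triple, compute from $X_{d+2},\dots,X_{n_1}$ the modified histogram of order $r$ in the coordinates $MY+v$, with reference density $\prod_ja_j^{-1}\gamma(x_j/a_j)$ and $m_j=4a_j$.
- For $k=1,\dots,n$, compute from the same observations the modified histogram of order 1 in the coordinates $Y$, with reference density $\prod_j\gamma(x_j)$ and all $m_j=k$. For $k=1$ this is $g_0$.
- Denote all these positive densities by $f^\theta$, $\theta\in\Theta$, so that $|\Theta|\le n^C$. For $n_1\le i<n$ put
$$f_{n,i}=\frac{g_0}n+\Big(1-\frac1n\Big)\frac{\sum_\theta f^\theta\prod_{t=n_1+1}^if^\theta(X_t)}{\sum_\theta\prod_{t=n_1+1}^if^\theta(X_t)},$$
and define
$$\hat f_n=\frac1{n-n_1}\sum_{i=n_1}^{n-1}f_{n,i}.$$

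**Theorem 4.1** *The estimate $\hat f_n$, which depends on no parameter other than $r$, has the following properties.*

*(i) It is equivariant under invertible affine transformations of the data.*

*(ii) For every profile $\pi$, every $n\ge N(1)$ and every invertible affine image $f$ of a member of $\mathcal F(\pi)$,*

$$\mathbf ED(f,\hat f_n)\le C\rho_n.$$

*(iii) If $f$ satisfies (3.1), then $D(f,\hat f_n)\to0$ almost surely and in expectation.*

The expectations are unconditional, and $N(1)\ge8^d\ge4(d+1)$. By Theorem 3.1, the bound in (ii) is optimal even among estimates that know both $\pi$ and the affine transformation.

**Proof.** (i) An invertible affine transformation of the data leaves the points $Y(X_i)$ unchanged. It carries every $f^\theta$ to its image, with a common Jacobian which cancels in the weights.

(ii) The product over $i$ of the fractions defining $f_{n,i}$, evaluated at $X_{i+1}$, telescopes to $|\Theta|^{-1}\sum_\theta\prod_{t>n_1}f^\theta(X_t)$. Hence, for every $\theta$,

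$$\sum_{i=n_1}^{n-1}\log\frac f{f_{n,i}}(X_{i+1})\le\sum_{i=n_1}^{n-1}\log\frac f{f^\theta}(X_{i+1})+C\log n.\tag{4.1}$$

Take expectations given $X_1,\dots,X_{n_1}$ and use the convexity of $D$. This gives

$$\mathbf ED(f,\hat f_n)\le\mathbf E\min_\theta D(f,f^\theta)+C\,\frac{\log n}n.\tag{4.2}$$

The last term is at most $C\rho_n$ by (3.2).

By (i) we may assume that $f\in\mathcal F(\pi)$ with $\ell_j(\varepsilon)=1$. We may also assume that $\rho_n<\infty$. Let $g$, $a$ and $\mathcal Q$ be as in Section 3. By Lemma 3.1 there is $q\in\mathcal Q$ with $D(f,q)\le C\rho_n$. It satisfies $q\le K^2$ and $q\le Cng$.

We first control the initial coordinate system. For $W\ge0$, Jensen's inequality gives

$$\int fW\le D(f,q)+\log\int qe^W.\tag{4.3}$$

Let $\zeta\ge0$ satisfy $\int g\sqrt\zeta\le C\sqrt n$, and take $W=\frac12\log^+(\zeta/n^5)$. Then $\int qe^W\le1+C/n$, so that

$$\int f\log^+(\zeta/n^5)\le C\rho_n.\tag{4.4}$$

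This applies to $\zeta(x)=|x|$, because $a_j\le3n$. It also applies to the inverse of the distance from $x$ to any hyperplane. Indeed, under $g$ the coordinates are independent with densities at most $1/4$, so the signed distance has a density bounded by $\sqrt d/4$.

Let $\eta_i$ be the distance from $X_i$ to the affine hull of $X_1,\dots,X_{i-1}$, and put

$$\Gamma=\max\{n^5,|X_1|,\dots,|X_{d+1}|,1/\eta_2,\dots,1/\eta_{d+1}\}.$$

Each of these hulls lies in a hyperplane. Applying (4.4) conditionally on the preceding points gives $\mathbf E\log(\Gamma/n^5)\le C\rho_n$. On $\{\Gamma>n^6\}$ we have $\log\Gamma\le6\log(\Gamma/n^5)$, whence

$$\mathbf E\big[\mathbf 1_{\{\Gamma>n^6\}}\log\Gamma\big]\le C\rho_n.\tag{4.5}$$

Furthermore,

$$|\det Z|=\prod_{i=2}^{d+1}\eta_i\ge\Gamma^{-d},\qquad\|Z\|\le\Gamma^2,\qquad\|Z^{-1}\|\le\frac{\|Z\|^{d-1}}{|\det Z|}\le\Gamma^{3d-2}.$$

Suppose that $\Gamma\le n^6$. Round the entries of $Z$ and $X_1$ to $n^{-18d}\mathbb Z$, obtaining $M$ and $v$. Then $\|MZ^{-1}-\mathrm{Id}\|\le dn^{-12}$, so $M$ is invertible. The map $T=MY+v$ has linear part $MZ^{-1}$, and

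$$T(0)=(v-X_1)-(MZ^{-1}-\mathrm{Id})X_1$$

has entries at most $n^{-18d}+dn^{-6}\le1$ in absolute value. Thus $T$ satisfies the hypotheses of Lemma 3.1. Since $n_1-d\ge n/4$, Lemmas 2.2 and 3.1 show that, for $\theta=(M,v,a)$,

$$\mathbf E\big[D(f,f^\theta)\mid X_1,\dots,X_{d+1}\big]\le C\rho_n.$$

Suppose now that $\Gamma>n^6$. The bounds on $Z$ give

$$-\log g_0(x)\le C\log\Gamma+2d\log^+(|x|/n^5).$$

Using $q\le K^2$ and (4.4), we get

$$D(f,g_0)=D(f,q)+\int f\log(q/g_0)\le C\rho_n+C\log\Gamma.$$

Since $g_0$ is one of the $f^\theta$, (4.5) shows that this case also contributes at most $C\rho_n$ to (4.2).

(iii) Convergence in expectation follows from (ii) and Remark 3.1. For almost sure convergence, condition on $X_1,\dots,X_{d+1}$. By (3.1), $D(f,g_0)<\infty$. Put

$$\xi_i=\min\{\log(f/f_{n,i})(X_{i+1}),\,2\log n\},\qquad\bar\xi_i=\mathbf E[\xi_i\mid X_1,\dots,X_i].$$

Since $f_{n,i}\ge g_0/n$,

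$$D(f,f_{n,i})\le\bar\xi_i+\int f\big(\log(f/g_0)-\log n\big)^+,$$

and the last integral tends to zero.

Markov's inequality gives $\mathbf P(\xi_i<-t)\le e^{-t}$ for $t>0$, so $\mathbf E\xi_i^4\le C\log^4n$. By Burkholder's inequality, the fourth moment of $n^{-1}\sum_i(\xi_i-\bar\xi_i)$ is at most $Cn^{-2}\log^4n$. This average therefore tends to zero almost surely.

Fix $k$, and let $f^{(k)}$ be the histogram of order 1 in our list with $k^d$ cells. By convexity and (4.1), almost surely,

$$\limsup_nD(f,\hat f_n)\le\limsup_n\frac1{n-n_1}\sum_{t=n_1+1}^n\log\frac f{f^{(k)}}(X_t).$$

Let $\bar f_k=k^d\mu(A)g_0$ on each of its cells $A$. By the strong law of large numbers, $f^{(k)}/\bar f_k\to1$ uniformly on the cells of positive probability, and the right side equals $D(f,\bar f_k)$. This is the left side of (2.6) for order 1, in the coordinates $Y$. By Theorem 2.1(iii) it tends to zero as $k\to\infty$. ■

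**Remark 4.1** The conditioning in Corollary 2.1 of Berlinet and Rouvière cannot be dropped. In their notation, let $f$ and $\tilde g$ be standard normal, fix $\alpha$, and let $s$ be the smallest singular value of $X(\alpha)$. Their estimate is at most $(n+1)g_\alpha$, and $g_\alpha$ is normal with covariance $X(\alpha)X(\alpha)^t$. So its error is at least

$$\tfrac12(s^{-2}-1+\log s^2)-\log(n+1).$$

Now $s$ is at most the distance from one of the $d+1$ points to the hyperplane through the others. Hence $\mathbf Es^{-2}=\infty$, and the risk is infinite for every $n$.

On the other hand, suppose that $\tilde g$ is bounded and has a moment of some positive order, as the normal and Gumbel densities do. Then their hypothesis $D(f,g_\alpha)<\infty$ implies (3.1), by (4.3) with $q=g_\alpha$. So Theorem 4.1(iii) covers all these cases.

## 5 Examples

Table 1 follows from (3.2) by solving $N(\varepsilon)=n\varepsilon$. Each $R_j$, and each finite $H$, is understood to be multiplied by a constant large enough for Definition 3.1. We take $0<\beta_j\le r$, $s_j>0$ and $a>0$, and put $\kappa=\sum_j1/(2\beta_j)$. The implied constants may depend on the profile.

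*Table 1: Order of the minimax risk as $n\to\infty$.*

| $\ell_j(u)$ | $R_j(u)$ | $H(u)$ | Minimax risk |
|---|---|---|---|
| $u^{1/(2\beta_j)}$ | $u^{-1/s_j}$ | $\infty$ | $n^{-1/(1+\kappa+\sum_j1/s_j)}$ |
| $u^{1/(2\beta_j)}$ | $\sqrt{\log(e/u)}$ | $\infty$ | $\big(n^{-1}\log^{d/2}n\big)^{1/(1+\kappa)}$ |
| $u^{1/(2\beta_j)}$ | $\exp(u^{-1/a})$ | $\infty$ | $(\log n)^{1-a}$ if $a>1$, infinite otherwise |
| $u^{1/(2r)}\exp(-u^{-1/a})$ | $1$ | $\infty$ | $(\log n)^{1-a}$ if $a>1$, infinite otherwise |
| $u^{1/(2r)}\exp(-u^{-1/a})$ | $1$ | $1$ | $(\log n)^{-a}\log\log n$ |

In the first three rows, $\sqrt f$ has anisotropic Nikolskii smoothness $(\beta_1,\dots,\beta_d)$, and the tails are respectively polynomial, Gaussian and logarithmic. In the last two, the support is compact and the modulus is logarithmic. The estimate $\hat f_n$ attains every one of these rates, whatever the axes along which the conditions hold.

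## 6 Concluding Remarks

1) In the first two rows of Table 1 the risk has the order of $\varepsilon$, the level at which approximation and estimation errors balance. In the other rows $\varepsilon$ has order $(\log n)^{-a}$ and the risk is of larger order. The excess is caused by mass in unobserved cells, which the integral (1.3) accounts for.

2) When the profile and the axes are known, a single modified histogram is minimax, and it is computed by solving one concave problem of fixed dimension in each cell. The adaptive estimate is an average of $n^{O(d^3)}$ histograms and is of theoretical interest only. Our constants grow quickly with $d$, and we have not tried to optimize them.

3) We have proved an almost sure rate only for histograms of order 1. For $\hat f_n$ we have optimal rates in expectation, together with almost sure consistency.
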